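# Large Models of Noisy Turing Machines Select Nearly Fastest Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which programs are preferred by Bayesian inference over noisy Turing machines, in the model of Murfet and Troiani built on the staged pseudo-UTM. We assume that the numbers $n$ of symbols, $m$ of states and $t$ of time steps are large, each in terms of the one before, and that no input has more than $m$ equal letters in a row. Suppose that some machine with at most $n/4$ states and symbols solves the problem in a time $T$ well below $t$. Then the posterior concentrates on machines that halt, correct errors in all but two of their tuples, and run in time $T\,t^{o(1)}$. They run in time $O(T)$ when $t$ is polynomial in $T$. The reason is that the least learning coefficient has leading terms independent of the function being learned, and a next term controlled by running time.

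This preference overrides Occam's razor. We give a problem, solved by a three-state machine, on which the posterior first predicts held-out inputs almost perfectly on average and then, as more samples arrive from the same training distribution, gets all of them wrong.

## 1 Introduction

We identify the programs favoured by the Bayesian posterior in the statistical model of noisy Turing machines introduced in [3, 4] and developed by Murfet and Troiani [9]. The introduction states the results, and the relevant parts of those papers are recalled in Section 2.

There are two classical ways to rank programs that explain the same data. Solomonoff [12] ranks them by length, while Levin [6] and Schmidhuber [10] also charge for time. In both cases the ranking is put in by hand. Singular learning theory [15] offers a third possibility. When programs are points of a continuous space, even a uniform prior ranks them asymptotically by a geometric invariant, the local learning coefficient. Murfet and Troiani call the resulting preference for some implementations over others *structural Bayesianism*. The question it raises is which implementations win.

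Clift, Murfet and Wallbridge [4] bounded the learning coefficient above by a multiple of program length, and proposed it as a refinement of Kolmogorov complexity. Murfet [8] suggested that it also rewards error correction. An upper bound of this kind is proved in [9, §7.1] on faces of the parameter space where only selected errors occur, and it is attained in a one-parameter example in [11, App. C]. The latter paper studies how the geometry reveals the structure of a given machine, and [13] bounds Solomonoff code length by the learning coefficient. None of these results identifies the winners. That requires a lower bound on the full parameter space which holds for every competing program and is sharp enough to separate them.

In this paper we prove such a bound for large models, and the quantity that appears in it is running time. A machine which has halted in a suitable way spends its remaining steps removing the errors made during its computation. It can only do so at a bounded rate, so the earlier it halts the more noise its code can bear.

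### 1.1 Overview

The sections are as follows:

- Section 2: we recall the model and express learning coefficients through costs of error syndromes.
- Section 3: we bound the learning coefficient of a fast machine from above.
- Section 4: we show that every machine with a small learning coefficient ends its runs in the same way.
- Section 5: we derive the lower bound and prove Theorem 1.1.
- Section 6: we give an example in which the posterior unlearns the true algorithm.
- Section 7: we return to structural Bayesianism.

#### 1.1.1 The Synthesis Problem

The symbols are $\Sigma=\{0,\dots,n-1\}$, with blank $\Box=0$ and input letters $A=1$, $B=2$. The states are $Q=\{0,\dots,m-1\}$, where $0$ rejects, $1$ accepts and $2$ is initial. Codes are executed for $t$ steps by the staged pseudo-UTM, with the tuples in lexicographic order as in [9, App. C]. The prior on the space $W$ of noisy codes is uniform.

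We observe $\nu$ samples from a distribution supported on a finite set $I$ of nonempty words, labelled by $y:I\to\{0,1\}$. A machine $M$ is a *classical solution* if its state after $t$ steps is $y(x)$ for every $x\in I$. It is *optimal* if its local learning coefficient $\lambda([M])$ takes the least possible value $\lambda^*$. As $\nu\to\infty$ the posterior concentrates on a union of faces of $W$ all of whose vertices are optimal (Lemma 2.3).

Throughout, $C_0$ is a sufficiently large absolute integer and we assume:

> **(H)** $n\ge C_0$, $m\ge C_0n$ and $t\ge C_0m^2$. The function $y$ takes both values, and no word in $I$ has more than $m$ equal letters in a row.

There is no bound on the length of the inputs. Implied constants are absolute unless we say otherwise.

#### 1.1.2 Running Time

Let $T(M)$ be the least $T$ such that, on each input in $I$, the machine uses one and the same tuple at steps $T,\dots,t-1$. We say that $M$ *halts* if it then goes on using that tuple for ever, so that its state never changes again. Put

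$$F=2m+\tfrac{n+1}{2},\qquad \Gamma=(m-1)^2+(m-2)^2+3(n-3),\qquad \Lambda=\frac F2+\frac{\Gamma}{2t},$$

$$\tau(T)=\min\big\{\,r\,t^{13/\log_2 r}\ :\ r\in\mathbb N,\ r\ge\max(T,2)\,\big\}.$$

Taking $r$ near $\max(T,2^{\sqrt{\log_2t}})$ gives $\tau(T)\le T\,2^{O(\sqrt{\log t})}$. Taking $r=T$ gives $\tau(T)\le 2^{13\kappa}T$ whenever $t\le T^\kappa$.

**Theorem 1.1.** Assume (H).

(a) Every classical solution $M$ satisfies
$$\lambda([M])\ \ge\ \Lambda+\frac{\Gamma}{t^2}\Big(\frac{T(M)}{12}-3\Big).$$

Suppose further that an ordinary Turing machine with at most $n/4$ states and at most $n/4$ symbols decides $y$ on $I$ within $T$ steps, and that $t\ge C_0\,\tau(T)$. Then the following hold.

(b) $\lambda^*\le\Lambda+O\big(\Gamma\,\tau(T)/t^2\big)$.

(c) There is $T_1=O(\tau(T))$ such that every optimal machine $M$ halts and has $T(M)\le T_1$. It corrects every error syndrome of weight less than $t/(6\Gamma)$ that avoids its two halting tuples.

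(d) Let $x\in I$, and let $x'$ be a word whose initial tape agrees with that of $x$ in cells $0,\dots,T_1$. Then the posterior probability of the output $y(x)$ on $x'$ tends to $1$ in probability as $\nu\to\infty$.

The number $\Lambda$ does not depend on $I$ or $y$, and program length enters only through the requirement that a competitor fit in the model.

#### 1.1.3 Unlearning

Part (d) lets us test whether the preferred programs generalise. Take
$$n=2^{k+4},\qquad m=C_0n,\qquad t=n^3,\qquad L=\lceil\sqrt n\,\rceil,$$
and consider the words $uB^Lz$ with $u\in\{A,B\}^{2k}$ and $z\in\{A,B\}$. The label is $1$ exactly when the last letter $z$ is $A$.

For each $u$ choose a letter $z_u$ independently and uniformly. The training distribution is uniform on the words $uB^Lz_u$, and the remaining words are held out. Let $\mathrm{err}_\nu$ be the posterior probability of a wrong output, averaged over the held-out words.

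**Theorem 1.2.** Let $k$ be sufficiently large.

(a) The average of $\mathbb E[\mathrm{err}_\nu]$ over $0\le\nu<n^{7/4}$ is $O(n^{-1/8})$. The expectation is over the $z_u$ and the sample, and the constant depends only on the label noise $\mu$ of Section 2.1.

(b) For every choice of the $z_u$ in which both letters occur, $\mathrm{err}_\nu\to1$ in probability as $\nu\to\infty$.

## 2 Background

### 2.1 The Smooth Relaxation

We name a tuple by the pair $j=(\sigma,q)$ that it reads, and identify the moves $\mathrm L,\mathrm S,\mathrm R$ with $-1,0,1$. A noisy code $w\in W$ gives each tuple distributions $w_j(\sigma')$, $w_j(q')$, $w_j(e)$ over the symbol to write, the next state and the move. We call each possible value of one of these three squares an *entry*.

A noisy configuration consists of a distribution $\mathbf q$ on states and a distribution $\mathbf y_u$ on symbols for each position $u$ relative to the head. The input starts in cell $0$. In each cycle the UTM compares every tuple with fresh samples of the symbol and state, and executes the last tuple that matches. If none matches, it changes nothing. Thus one cycle of the relaxation in [9, §5 and App. C] is given by

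$$\pi_{(\sigma,q)}=\mathbf y_0(\sigma)\,\mathbf q(q),\qquad \theta_j=\pi_j\prod_{i>j}(1-\pi_i),\qquad \theta_X=\prod_i(1-\pi_i),$$

$$\begin{aligned}
\mathbf q'(q)&=\textstyle\sum_j\theta_jw_j(q)+\theta_X\,\mathbf q(q), &\qquad \hat{\mathbf y}_0(\sigma)&=\textstyle\sum_j\theta_jw_j(\sigma)+\theta_X\,\mathbf y_0(\sigma),\\
\mathbf d(e)&=\textstyle\sum_j\theta_jw_j(e)+\theta_X\,[e=\mathrm S], & \mathbf y'_u&=\textstyle\sum_e\mathbf d(e)\,\hat{\mathbf y}_{u+e},
\end{aligned}\tag{2.1}$$

where $\hat{\mathbf y}_u=\mathbf y_u$ for $u\ne0$ and $[\cdot]$ is an indicator.

Let $g(x,w)$ be the probability that the state after $t$ cycles is not $y(x)$. As in [9, §2.2] we fix $0<\mu<1$. An observed label is wrong with probability $\mu/2$, and the model assigns to this event the probability $\mu/2+(1-\mu)g(x,w)$. The Kullback–Leibler divergence $K(w)$ is then comparable to $\sum_{x\in I}g(x,w)^2$.

### 2.2 Costs of Error Syndromes

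Fix a machine $M$ and an input. Write $j_s=(\sigma_s,q_s)$ for the tuple used at step $s\ge0$ of the error-free run. A value is *wrong* if it differs from its value in that run. An *error syndrome* records the reads of the description tape that return an entry other than that of $M$, and its *weight* is the number of such reads.

**Definition 2.1.** A *cost based at $M$* is an assignment of numbers $a_j(\cdot)\ge0$ to all entries which vanishes on the entries of $M$. We write $|a|$ for the sum of these numbers.

Give each entry a probability proportional to $\varepsilon^{a_j(\cdot)}$ and let $\varepsilon\to0$. Since $1-\pi_i=\sum_{j\ne i}\pi_j$, no cancellation occurs in (2.1). The order in $\varepsilon$ of each probability is therefore the least total cost of an error syndrome producing that value. Denote the orders of $\mathbf q,\mathbf y,\hat{\mathbf y},\mathbf d,\theta$ at step $s$ by $Z_s,Y_s,\hat Y_s,D_s,U_s$. Let $c_s$ be the least cost of a wrong state or a wrong symbol under the head. Then

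$$\begin{aligned}
U_s(j)&=Y_s(0,\sigma)+Z_s(q)+[j<j_s]\,c_s\qquad (j=(\sigma,q)),\\
Z_{s+1}(q)&=\min\big\{\min_j\,(U_s(j)+a_j(q)),\ \ c_s+Z_s(q)\big\},\\
\hat Y_s(0,\sigma)&=\min\big\{\min_j\,(U_s(j)+a_j(\sigma)),\ \ c_s+Y_s(0,\sigma)\big\},\\
D_s(e)&=\min\big\{\min_j\,(U_s(j)+a_j(e)),\ \ c_s\text{ if }e=\mathrm S\big\},\\
Y_{s+1}(u,\sigma)&=\min_e\,\big(D_s(e)+\hat Y_s(u+e,\sigma)\big).
\end{aligned}\tag{2.2}$$

We call the second option in each brace the *no-match branch*. A tuple is *early* if $j<j_s$ and *late* if $j>j_s$. Note that always
$$U_s(j)\le 2\big(Y_s(0,\sigma)+Z_s(q)\big).\tag{2.3}$$
The cost $a$ is *feasible* if $Z_t(q)\ge1$ for every $x\in I$ and every $q\ne y(x)$.

### 2.3 Learning Coefficients

At a zero $w^0$ of $K$, the local learning coefficient $\lambda(w^0)$ is the supremum of those $z$ for which $K^{-z}$ is integrable near $w^0$ in $W$. The next lemma is the standard Newton polyhedron calculation for monomials [5, 7]. It applies here because $g$ has nonnegative coefficients.

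**Lemma 2.2.** The number $2\lambda(w^0)$ is the minimum of $|a|$ over feasible costs vanishing on the support of $w^0$.

*Proof.* Near $w^0$, use the probabilities of the entries outside the support as coordinates transverse to the face containing $w^0$, and write them as $\exp(-a_j(\cdot))$. The remaining probabilities are bounded below. So $K$ is comparable to $\exp(-2V(a))$, where $V(a)$ is the minimum of $Z_t(q)$ over $x\in I$ and $q\ne y(x)$.

The local integral of $K^{-z}$ is thus comparable to the integral of $\exp(2zV(a)-|a|)$ over a translate of the positive orthant. As $V$ is piecewise linear and homogeneous, this converges exactly when $2zV(a)<|a|$ for all nonzero $a\ge0$. ∎

**Lemma 2.3.** Suppose that a classical solution exists. The set $W^*$ of zeros of $K$ with $\lambda(w)=\lambda^*$ is a union of closed faces whose vertices are optimal machines. The posterior mass of every neighbourhood of $W^*$ tends to $1$ in probability.

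*Proof.* By Lemma 2.2, $\lambda(w)$ depends only on the support of $w$ and does not increase when the support shrinks. This gives the first claim, and shows that $\lambda\ge\lambda^*$ at every zero.

Watanabe's free energy formula [15, §6], in the local form of [9, §2.4], says that the likelihood ratio to the truth has integral $\nu^{-\lambda(w)+o_p(1)}$ over a small neighbourhood of a zero $w$. Away from the zeros the integral decays exponentially. Now cover the complement of the given neighbourhood by finitely many such sets. ∎

## 3 Geometry of Fast Machines

We first describe a way of halting which removes errors. Using spare time to restore a signal goes back to von Neumann [14]. Unlike the machines of Çapuni and Gács [2], ours need no redundancy during the computation itself.

**Definition 3.1.** Let $\omega=n-1$. A classical solution is *normal* if:

- the tuple $\mathsf{run}=(\Box,0)$ writes $\Box$ and moves left, and every tuple $(\Box,q)$ has next state $0$;
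- the tuple $\mathsf{sit}=(\omega,1)$ writes $\omega$ and stays, and every tuple $(\omega,q)$ has next state $1$;
- on every input in $I$, the tuple used from step $T(M)$ on is $\mathsf{run}$ or $\mathsf{sit}$.

**Lemma 3.2.** Suppose that an ordinary machine with at most $n/4$ states and symbols decides $y$ on $I$ within $T$ steps, where $4T<t$. Then there is a normal solution $M$ with $T(M)\le4T$.

*Proof.* Number the states of the given machine from $2$ upwards. Add a symbol $\Box'$, which is written in place of $\Box$ and read as if it were $\Box$. Add also a symbol $\hat q$ for each state $q$.

On a true blank in state $q$, write $\hat q$, enter state $0$ and stay. Let the tuple $(\hat q,0)$ then perform the original transition for $(\Box,q)$.

To accept, write $\omega$, enter state $1$ and stay. To reject, enter state $0$ and move left. In state $0$ keep moving left over the original nonblank symbols and $\Box'$. All visited cells are nonblank, so the first blank reached lies to the left of them all. Fill in the other tuples in any way consistent with Definition 3.1. ∎

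**Proposition 3.3.** There is an absolute constant $C$ with the following property. If $M$ is normal and $\tau':=C\tau(T(M))\le t/3$, then
$$2\lambda([M])\le F+\frac{\Gamma}{t-1-\tau'}+\frac1{t^2}.$$

*Proof.* Let $s_0$ be $C$ times an integer attaining the minimum in $\tau(T(M))$. Put
$$k=\lfloor\tfrac13\log_2s_0\rfloor,\qquad \epsilon=t^{-4},\qquad \beta=\frac1{t-1-\tau'}.$$
For a large integer $C$ we have $s_0\ge4T(M)$, $s_0\ge26k5^k$ and $s_0t^{4/k}\le\tau'$. Give the entries other than those of $M$ the following costs.

| Entries | Cost |
|---|---|
| states in $\mathsf{run}$ and $\mathsf{sit}$ | $1$ |
| symbols and moves in $\mathsf{sit}$ | $1/2$ |
| symbols in $\mathsf{run}$ | $3\beta$ |
| moves in $\mathsf{run}$ | $1-3\beta$ |
| states $q'\ge1$ in tuples $(\Box,q)$ with $q\ge1$ | $\beta$ |
| states $q'\ge2$ in tuples $(\omega,q)$ with $q\ge2$ | $\beta$ |
| all others | $\epsilon$ |

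There are $nm(n+m)\le t^2$ such entries, so $|a|\le F+\Gamma\beta+t^{-2}$. By Lemma 2.2 it suffices to prove that $a$ is feasible. Define
$$f(s)=\min\Big\{1,\ \inf_{0\le r\le s}\big(\epsilon\max(1,r/s_0)^k+\beta(s-r)\big)\Big\}.$$
This function is nondecreasing and equals $\epsilon$ on $[0,s_0]$. It satisfies
$$f(s+1)\le f(s)+\beta,\qquad f(\vartheta s)\le\vartheta^kf(s)\quad(\vartheta\ge1),$$
the second by replacing $r$ with $\vartheta r$. In particular $f(s+1)\le2f(s-2)$ for $s\ge s_0-1$. Considering $r\le\tau'$ and $r\ge\tau'$ separately shows that $f(t-1)=1$.

We prove the bounds below by induction on $s\ge T(M)$. They hold for $s<s_0$, since every wrong value costs at least $\epsilon$.

*Accepting runs.* We claim that
$$Z_s(q)\ge f(s)\ \ (q\ge2),\qquad Z_s(0)\ge f(s-1),\qquad c_s\ge\min(\tfrac12,f(s-1)).$$
Given this at step $s$, an early tuple costs at least $2c_s\ge f(s+1)$. So does a wrong value produced by the no-match branch. The late tuples are the $(\omega,q)$ with $q\ge2$. They cost at least $f(s)$, and a further $\beta$ to produce a state $q'\ge2$. This proves the two bounds on $Z_{s+1}$.

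A wrong symbol under the head at step $s+1$ requires a wrong write or a wrong move at step $s$. Each of these costs at least $\min(\frac12,f(s))$. The claim follows.

*Rejecting runs.* We claim that
$$Z_s(q)\ge f(s)\ \ (q\ne0),\qquad Y_s(0,\sigma)\ge f(s+1)\ \ (\sigma\ne\Box,\ s<t).$$
Given this at step $s$, a wrong state at step $s+1$ costs $1$ through $\mathsf{run}$. It costs at least $f(s)+\beta$ through another tuple reading $\Box$, at least $f(s+1)$ through a tuple reading a nonblank symbol, and at least $2f(s)$ through the no-match branch. So the first bound propagates.

For the second, let $s\ge s_0$ and assume both bounds at earlier steps. At a step $i$ with $T(M)\le i<s$, a move other than $\mathrm L$ costs at least $\min(f(i),1-3\beta)$. A nonblank write costs at least $\min(f(i),3\beta)$.

Unwind the last line of (2.2). A nonblank symbol under the head at step $s$ arises in one of two ways. It was written at a step $r<s$, and the moves at steps $r,\dots,s-1$ sum to zero. Or it is an input letter, in which case we put $r=0$ and these moves have nonnegative sum. Either way, at least $(s-r)/2$ of the moves differ from $\mathrm L$. There are three cases.

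- *Only one move differs.* Then $r\ge s-2$, and the write and the move together cost at least
$$\min(f(s-2),3\beta)+\min(f(s-2),1-3\beta)\ge f(s+1).$$
- *At least two differ, and $s-r\le s/(3k)$.* Then $f(i)\ge f(s+1)/2$ for $i\ge r$, so each of the two costs at least $f(s+1)/2$.
- *We have $s-r>s/(3k)$.* Then at least $(s-r)/4-1\ge s/(13k)$ of these moves occur at steps $i\ge s/4$. Each costs at least $f(i)/2\ge 5^{-k}f(s+1)/2$, so their total is at least $f(s+1)$.

This proves the claim. On both kinds of run a wrong final state costs at least $f(t-1)=1$. ∎

## 4 Structure of Degenerate Machines

We now show that any machine whose learning coefficient is close to $F/2$ halts in essentially the same way.

**Proposition 4.1.** Let $a$ be a feasible cost based at $M$ with $|a|\le F+\frac14$. Then there are $p\in\{0,1\}$, $\bar p=1-p$ and a symbol $\omega\ge3$ such that:

1. The tuple $\mathsf{run}=(\Box,p)$ writes $\Box$, keeps its state and moves. The tuple $\mathsf{sit}=(\omega,\bar p)$ keeps its symbol and state, and stays.
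2. On each input $x\in I$, one of these tuples is used for ever from a step $T_x$ with $1\le T_x\le t-3m$. Neither is used at step $T_x-1$.
3. If $(\sigma,0)$ is the one of them with state $0$, then the next state of $(\sigma,1)$ is not $1$.
4. On each input, $c_{t-1}>0$.

*Proof.* Put $\delta=1/n+n/m$, which is as small as we like by (H). Call a tuple *final* if it is used at step $t-1$ on some input. Each of the $m-1$ wrong states in a final tuple costs at least $1$. Both labels occur and $3(m-1)>|a|$, so there are exactly two final tuples, with next states $0$ and $1$. All entries other than their states have total cost at most $n/2+3$.

**Step 1: averages.** Fix an input. Let $z_s$ be the mean of $Z_s(q)$ over $q\ge2$, so that $z_t\ge1$. Let $v_s$ and $\hat v_s$ be the means over $\sigma\in\Sigma$ of $\min(1,Y_s(0,\sigma))$ and $\min(1,\hat Y_s(0,\sigma))$. Let $\alpha_j$ be the mean cost of the symbols in the tuple $j$, so that $\sum_j\alpha_j\le\frac12+\frac3n$. Averaging (2.2) gives
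$$z_{s+1}\le U_s(j)+O(\delta)\qquad\text{if $j$ is not final.}\tag{4.1}$$

If $j_{t-2}$ were not final, we would have $z_{t-1}=O(\delta)$. Then some non-final tuple $(\sigma_{t-1},q)$ would have $Z_{t-1}(q)=O(\delta)$, and (2.3) and (4.1) would give $z_t=O(\delta)$. So $j_{t-2}$ is final. Hence both final tuples read a state in $\{0,1\}$, and $j_0$ is not final.

When $j_s$ is final, the tuples $(\sigma_s,q)$ with $q\ge2$ are therefore late and not final. Averaging over them gives
$$z_{s+1}\le z_s+O(\delta/m)\qquad\text{if $j_s$ is final.}\tag{4.2}$$
At any step we may use (2.3) and average over the tuples $(\sigma,q_s)$, or over the tuples $(\sigma_s,q)$. For the first bound below we omit the at most two final ones. We obtain
$$\min(1,z_{s+1})\le2v_s+O(\delta),\qquad \hat v_s\le2\min(v_s,z_s)+O(\delta).\tag{4.3}$$

Call the cell read at step $s$ *old* if the error-free run has visited it before, and *fresh* otherwise. If it is old and was last visited at step $r$, then following the error-free moves shows that
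$$v_s\le\hat v_r\le\alpha_{j_r}.\tag{4.4}$$

By (4.1) and (4.2), $z$ remains $O(\delta)$ for $3m$ steps after any use of a non-final tuple. Together with (4.3) this gives:

> **(W)** If $s\ge1$ and $z_s\ge1/5$, then $s>3m$. Each of the $3m$ steps before $s$ uses a final tuple and has $v\ge\frac12\min(1,z_s)-O(\delta)$.

We call these steps the *window* before $s$. In particular there is a window before $t$.

**Step 2: the last block.** Let $T_x$ be the step following the last use of a non-final tuple before $t$. Then $c_{T_x}\le z_{T_x}=O(\delta)$.

On the other hand $c_{t-1}\ge\frac12-O(\delta)$, which proves (4). Indeed, some tuple $j\ne j_{t-1}$ has $U_{t-1}(j)\le2c_{t-1}$. Either it is the other final tuple, whose next state is wrong, or (4.1) applies to it.

So $c_s$ must increase somewhere between $T_x$ and $t-1$. Whenever $q_{s+1}\ne q_s$, the no-match branch gives $c_{s+1}\le c_s$. Hence at least one final tuple keeps its state.

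If both keep their states, neither can follow the other. If only one does, both read the same state and the other cannot be followed by a final tuple. In either case all steps of a window, except possibly the last, use the same tuple. We call it the *repeated tuple*. It keeps its state.

We also need the following fact.

> **(A)** If a rejecting run uses the tuple $(\sigma,0)$ at every step from $T_x$ to $t-1$, then the next state of $(\sigma,1)$ is not $1$.

Averaging over the tuples $(\sigma,q)$ with $q\ge2$ gives $Z_{T_x+1}(1)=O(\delta)$. If the late tuple $(\sigma,1)$ had next state $1$, this bound would persist until time $t$, contradicting feasibility.

**Step 3: a careful writer.** Suppose that a repeated tuple reads more than $m$ consecutive fresh cells. They carry the same symbol, so by (H) they are blank. The head is then moving away from all visited cells and from the input, and the tuple is used for ever.

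Consequently a run that reads no old cell in its last $2m$ steps ends with a moving tuple $(\Box,p)$ that keeps its state. If this happened for both labels, the final tuples would be $(\Box,0)$ and $(\Box,1)$, contradicting (A).

So some run reads an old cell, at position $i$ say, at a step $s\ge t-2m$. Let $r$ be the previous visit to this cell and put $j^\circ=j_r$. By (W) and (4.4) we have $\alpha_{j^\circ}\ge\frac12-O(\delta)$. Every other tuple then has $\alpha_j=O(\delta)$. Thus, on any input:

> **(O)** An old cell which is read with $v\ge1/10$ was last written by $j^\circ$.

**Step 4: this writer stays.** Suppose that $j^\circ$ moves left. The case of a right move is symmetric.

The head returns to $i$ from the left, so the repeated tuple of the window before $t$ moves right, and $r<t-3m$. At step $t-3m$ the head is at least $m$ cells to the left of $i$. Hence the cell $i-2$, which is read at step $s-2$, is old. It was last written at a step $r'\ge r+2$.

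By (W), (4.4) and (O) we have $j_{r'}=j^\circ$ and $\hat v_{r'}\ge\frac12-O(\delta)$. Now (4.3) gives $v_{r'},z_{r'}\ge\frac14-O(\delta)$. So there is a window before $r'$, in which $v\ge\frac18-O(\delta)$. By (O), every old cell read in this window or at step $r'$ was last written by $j^\circ$. Such a cell carries the symbol $\sigma^\circ$ written by $j^\circ$, and it is entered from the left.

Let $j'$ be the repeated tuple of this window. It does not stay, since it would then be the last writer of an old cell and so equal $j^\circ$. It cannot read only fresh cells after its first step, since it would then run for ever in one direction. So it reads an old cell. Therefore $j'$ moves right and reads $\sigma^\circ$.

Since $j'\ne j^\circ$, there is a first step $s'\in\{r'-1,r'\}$ at which another tuple is used. The state has not changed, so the symbol read is not $\sigma^\circ$ and the cell is fresh. It is entered from the left, so it lies to the right of every cell visited earlier. But its position is at most $i-1$, and cell $i$ was visited at step $r<s'$. This is a contradiction.

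**Step 5: conclusion.** Thus $j^\circ$ stays. So $r=s-1$, and $j^\circ$ is the repeated tuple before $t$. It keeps its symbol and state, and it is final. Write it as $\mathsf{sit}=(\omega,\bar p)$.

By (O), a run with the other label reads no old cell in its last $2m$ steps. It therefore ends with a moving tuple $\mathsf{run}=(\Box,p)$. Both final tuples keep their states, which gives (2), and (A) gives (3).

If $\mathsf{run}$ wrote a nonblank symbol, staying through the no-match branch would give $c_{s+1}\le c_s$ for all $s\ge T_x$. This contradicts Step 2, so (1) holds.

Finally, for $\sigma>\omega$ the tuple $(\sigma,\bar p)$ is late and not final, so (4.1) gives $a_{\mathsf{sit}}(\sigma)\ge1-O(\delta)$. If $\omega\le2$, these costs would sum to more than $n/2+3$. ∎

## 5 Time and Geometry

### 5.1 The Lower Bound

Let $a$ and $M$ be as in Proposition 4.1. Put
$$P=\{q:q>p\},\qquad \bar P=\{q:q>\bar p\},\qquad \Sigma^\circ=\Sigma\setminus\{\Box,\omega\}.$$
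The sets $P$ and $\bar P$ have sizes $m-1$ and $m-2$ in some order. We distinguish two *blocks* of state entries and define:

- $h$, the mean of $a_{(\Box,q)}(q')$ over $q,q'\in P$;
- $\bar h$, the mean of $a_{(\omega,q)}(q')$ over $q,q'\in\bar P$;
- $b$, the mean of $a_{\mathsf{run}}(\sigma)$ over $\sigma\in\Sigma^\circ$;
- $\rho$, the total cost of all entries outside $\mathsf{run}$, $\mathsf{sit}$ and the two blocks.

**Lemma 5.1.** We have
$$|a|\ \ge\ F+(n-3)b+|P|^2h+|\bar P|^2\bar h+\tfrac12\rho.\tag{5.1}$$
Moreover, the wrong moves of $\mathsf{run}$ and $\mathsf{sit}$ have positive cost.

*Proof.* For a non-final tuple $(\sigma,q)$ with $q\in\{0,1\}$, let $\gamma(\sigma,q)$ be the least cost in it of a state other than $q$. Only one such tuple meets a block, and it has $\gamma=0$ by Proposition 4.1(3). Hence the numbers $\gamma$ sum to at most $\rho/(m-1)$.

On a run ending with $\mathsf{sit}$, feasibility and (2.3) give
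$$2Y_{t-1}(0,\sigma)+\gamma(\sigma,\bar p)\ge1\qquad(\sigma\ne\omega).$$
Since $Y_{t-1}(0,\sigma)\le a_{\mathsf{sit}}(\sigma)$, the symbols of $\mathsf{sit}$ cost at least $(n-1)/2-O(\rho/m)$ in total.

For $e=\pm1$ we also have $Y_{t-1}(0,\sigma)\le a_{\mathsf{sit}}(e)+Y_{t-2}(e,\sigma)$. If the neighbouring cell does not carry $\omega$, the last term vanishes for some $\sigma\ne\omega$. If it does carry $\omega$, it was last written by a non-final tuple, so that term is at most $\rho/(n-1)$ for some $\sigma\ne\omega$. Hence $a_{\mathsf{sit}}(e)\ge\frac12-O(\rho/n)$.

On a run ending with $\mathsf{run}$, a symbol $\sigma\ne\Box$ can be put under the head at step $t-1$ in two ways. We may write it and stay at step $t-2$, or write it and move backwards at step $t-3$. The tuple $(\sigma,p)$ is late, so for both wrong moves $e$ we have
$$a_{\mathsf{run}}(e)+a_{\mathsf{run}}(\sigma)+\gamma(\sigma,p)\ge1.\tag{5.2}$$
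Use $\sigma=\omega$ for one move, and average over $\Sigma^\circ$ for the other. This shows that the symbols and moves of $\mathsf{run}$ cost at least $2+(n-3)b-O(\rho/m)$ in total.

Adding the states of the final tuples, the two blocks and $\rho$ proves (5.1). It follows that $\rho\le\frac12$ and $(n-3)b\le\frac14$. The last claim now follows from the bound on $a_{\mathsf{sit}}(e)$ and the average of (5.2). ∎

The terms after $F$ pay for removing errors once the machine has halted. The less time remains, the larger they must be.

**Proposition 5.2.** We have
$$|a|\ge F+\frac\Gamma t+\frac\Gamma{t^2}\Big(\frac{T(M)}6-6\Big).$$

*Proof.* Choose an input ending with $\mathsf{run}$ for which $T_x$ is largest, and put $\ell=\max(t-T_x,t/2)$. Define $\bar\ell$ in the same way for $\mathsf{sit}$. At least one of $\ell,\bar\ell$ is at most $t-T(M)/2$.

On either input let $\eta_s$ be the mean of $Y_s(0,\sigma)$ over $\Sigma^\circ$. The tuple at step $T_x-1$ is not final. Letting it write $\sigma$ and stay shows that $\eta_{T_x}\le\rho$.

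On the first input let $\zeta_s$ be the mean of $Z_s(q)$ over $P$, so that $\zeta_t\ge1$. The tuples $(\sigma,p)$ with $\sigma\in\Sigma^\circ$ are late, and so are the tuples $(\Box,q)$ with $q\in P$. Averaging over them, we get for $s\ge T_x$
$$\zeta_{s+1}\le\eta_s+\frac{\rho}{2m},\qquad \zeta_{s+1}\le\zeta_s+h.$$
Therefore $1\le2\rho+\ell h$.

Errors can also persist by passing through the tape. A wrong symbol at step $s$ produces a state $q\in P$. At step $s+1$ the tuple $(\Box,q)$ supplies a backward move, at mean cost at most $\rho/(m-2)$, while $\mathsf{run}$ supplies a wrong write, at mean cost $b$. The error-free move at step $s+2$ brings this symbol under the head. Hence
$$\eta_{s+3}\le\eta_s+b+2\rho/m.$$
Staying through the no-match branch also gives $\eta_{s+1}\le\eta_s+b$. We can pass from $T_x$ to $t-1$ with at most $\ell/3+2$ uses of these two bounds, and $\zeta_t\le\eta_{t-1}+\rho$. So
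$$1\le2\rho+(\ell/3+2)(b+2\rho/m).$$

On the second input, (2.3) shows that the mean of $Z_{T_x+1}(q)$ over $\bar P$ is at most $2\eta_{T_x}+\rho\le3\rho$. This mean grows by at most $\bar h$ at each step, so $1\le3\rho+\bar\ell\,\bar h$.

Substitute these three bounds into (5.1). The terms lost are at most $\rho\,(2n/m+6\Gamma/t)$, which is at most $\rho/2$ by (H). Thus
$$|a|\ \ge\ F+\frac{|P|^2+3(n-3)}{\ell+6}+\frac{|\bar P|^2}{\bar\ell}\ \ge\ F+\frac\Gamma{t+6}+\frac{(m-2)^2\,T(M)}{2(t+6)^2}.$$
The claim follows because $(m-2)^2/(t+6)^2\ge\Gamma/(3t^2)$. ∎

### 5.2 Proof of Theorem 1.1

(a) Take a feasible cost with $|a|=2\lambda([M])$. If $|a|\le F+\frac14$, apply Proposition 5.2. Otherwise the inequality is immediate, since $T(M)\le t$ and $\Gamma/t\le\frac1{12}$.

(b) Apply Lemma 3.2 and Proposition 3.3, noting that $\tau(4T)\le4\tau(T)$. They also give $2\lambda^*\le F+3\Gamma/t\le F+\frac14$.

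(c) By this last inequality, Proposition 4.1 applies to every optimal machine, which therefore halts. Comparing (a) and (b) gives $T(M)\le T_1=O(\tau(T))$.

By (5.1), every entry outside the two halting tuples costs at most $2(|a|-F)\le6\Gamma/t$. A syndrome that changes the output has cost at least $1$. If it avoids those two tuples, its weight is therefore at least $t/(6\Gamma)$.

(d) By Lemma 2.3 and continuity, it suffices to show that every $w\in W^*$ has the same output distribution on $x'$ as on $x$. Choose a feasible cost $a$ with $|a|=2\lambda^*$ which vanishes on the support of $w$, and a machine $M$ whose entries lie in that support. A value of positive cost has probability zero at $w$.

Consider the run on $x$. If $c_s=0$, the no-match branch preserves two distinct symbol–state pairs at zero cost, so $c_{s+1}=0$. By Proposition 4.1(4), it follows that $c_s>0$ for all $s<t$. Thus $w$ executes the tuple $j_s$ with probability one. By Lemma 5.1, from step $T_1$ on it makes the same moves as $M$ with probability one.

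If these moves are to the right, then $M$ has visited all of $x$ by step $T_1$. In that case $|x|\le T_1$ and $x'=x$.

Otherwise the head never moves right after step $T_1$. Induction using (2.1) then shows that at each step $s$ the two runs have the same $\mathbf q$, and the same $\mathbf y_u$ for all $u\le\max(T_1-s,0)$. In particular their outputs agree. ∎

**Remark 5.3.** For a normal machine satisfying the hypothesis of Proposition 3.3, with $T(M)\ge72$, the upper and lower bounds give
$$\lambda([M])=\Lambda+\Gamma\,T(M)\,t^{-2+o(1)}.$$
So the singularity determines the running time of such a machine up to a factor $t^{o(1)}$.

## 6 Example: Learning and Unlearning

We prove Theorem 1.2. The numerical conditions in (H) hold for large $k$, and every word has length at most $m$.

### 6.1 The Limit of the Posterior

The training labels can be decided without reading the last letter. A machine reads the first half of $u$ into its state and records it on the tape as a single symbol. It then reads the second half into its state, walks back to that symbol, and looks up $z_u$ in its transition table. This takes at most $4k$ steps and uses at most $2^{k+2}=n/4$ states and symbols.

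Since $\tau(4k)=n^{o(1)}$, Theorem 1.1 applies, with $T_1<L$ for large $k$. Each held-out word agrees with a training word in cells $0,\dots,T_1$ and has the opposite label. So Theorem 1.1(d) proves part (b).

### 6.2 Moderate Samples

Consider the three-state machine that always writes $\Box$ and moves right. It enters state $1$ on $A$, enters state $0$ on $B$, and keeps its state on $\Box$. It computes the true labels using eight tuples.

Put $\epsilon=t^{-4}$ and $\eta=10^{-(2k+L+1)}\epsilon$. Let $\mathcal B$ be the set of noisy codes that give each prescribed entry of those eight tuples probability at least $1-\eta$. The other tuples are unconstrained. The prior mass of $\mathcal B$ is $\varphi(\mathcal B)=\eta^{8(n+m)}$, so that
$$\log\big(1/\varphi(\mathcal B)\big)=O(n^{3/2}).$$

**Lemma 6.1.** For $w\in\mathcal B$ and every word $x=uB^Lz$, we have $g(x,w)\le1/t$.

*Proof.* At a given step let $\zeta$ be the probability of a wrong state. Let $\chi$ be the largest probability of a wrong symbol in any cell, and $\xi$ the largest such probability at a position $u\ge0$. Put $e=\zeta+\xi$.

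By (2.1) the correct tuple is executed with probability at least $(1-e)^2$. So the write, the next state and the move are each wrong with probability at most $2e+\eta$. Hence $\max(\zeta,\chi,\eta)$ grows by a factor of at most $10$ per step, and it is at most $\epsilon$ when the input has been erased.

From then on every cell should be blank, and (2.1) gives the sharper bounds
$$\zeta'\le\eta+e+e\zeta,\qquad \chi'\le\max(\chi,2e+\eta),\qquad \xi'\le\xi+(2e+\eta)\max(\chi,2e+\eta).$$
By induction, after $i\le t$ further steps we have
$$\xi\le(1+i/t)\,\epsilon,\qquad \zeta\le4(i+1)\,\epsilon,\qquad \chi\le11t\epsilon.$$
In particular $\zeta\le1/t$ at the end. ∎

We now use Barron's bound [1], which follows from the chain rule and Jensen's inequality. The expected divergences from the truth to the first $\nu_0$ Bayesian predictive distributions sum to at most
$$\nu_0\sup_{\mathcal B}K+\log\big(1/\varphi(\mathcal B)\big).$$
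For $\nu_0=\lceil n^{7/4}\rceil$ this is $O_\mu(n^{3/2})$, by Lemma 6.1.

Let $\bar g_\nu(x)$ be the posterior mean of $g(x,w)$. By Pinsker's inequality, the predictive divergence at $x$ is at least $2(1-\mu)^2\bar g_\nu(x)^2$. So by Cauchy–Schwarz, the expectation of $\bar g_\nu$, averaged over the training words and over $\nu<\nu_0$, is $O_\mu(n^{-1/8})$.

Finally, fix $u$. With probability at least $1-\nu/4^k=1-O(n^{-1/4})$, no sample begins with $u$. On that event the posterior is independent of $z_u$, so the training word and the held-out word beginning with $u$ have the same expected error. Averaging over $u$ proves part (a). ∎

## 7 Conclusion

Structural Bayesianism holds that the posterior sees how a function is implemented. Under the hypotheses of Theorem 1.1 we can say what it sees. It selects machines that halt, that correct errors and that are nearly as fast as possible, although the prior mentions none of these properties. In particular, the error correction which [9] shows to be sufficient for degeneracy is forced on every optimal machine.

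Theorem 1.2 shows that this preference need not favour the algorithm that generated the data. With a prior on discrete programs, the odds between two programs that agree on $I$ never change. Here they keep changing, and they eventually favour a table of $4^k$ memorised labels over a machine with eight tuples. A smaller learning coefficient is therefore not in itself evidence that a program will generalise beyond its training distribution.

## Appendix A. Frequently Asked Questions

### A.1 Are machines that fail to halt suppressed?

This is asked in [9, App. A.3]. Under all the hypotheses of Theorem 1.1 the answer is yes. By Proposition 4.1, a classical solution that does not halt has $\lambda>F/2+1/8$, while $\lambda^*\le F/2+3\Gamma/(2t)$. The posterior mass of a small neighbourhood of it therefore decays like a power of $\nu$. The decay is not exponential.

### A.2 Does the result depend on the UTM?

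Our proofs use the staged pseudo-UTM and its order of tuples, and so do the values of $F$ and $\Gamma$. We do not prove that other relaxations select for speed.

### A.3 Can the factor $t^{o(1)}$ be removed?

We do not know. It arises in Proposition 3.3 because errors in the moves spread nonblank symbols ahead of a running head. If the problem is fixed and $t\to\infty$, our bound on $T(M)$ eventually says no more than that optimal machines halt.

### A.4 How many samples does unlearning take?

We prove no rate. The gap between the learning coefficients in Section 6 is small, and it enters the free energy multiplied by $\log\nu$. We therefore expect the required sample size to be very large.
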